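\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\yy}{\mathbf{y}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LW}{\mathrm{LW}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{\bf The exact liquid price of anarchy of simultaneous\\ first price auctions with subadditive agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider simultaneous first price auctions among utility-maximizing agents with subadditive valuation functions and budgets. Their pure equilibria are known to achieve half of the optimal liquid welfare. We determine how much of this guarantee survives when bids are random and each agent contributes her expected value, capped by her budget. The liquid price of anarchy turns out to be an explicit constant $\rho\approx 2.3511$, whereas the best previous upper bound was $3$. For the lower bound, we construct mixed Nash equilibria with two agents, many items, and ties broken by a fixed priority. The matching upper bound holds for mixed and coarse correlated equilibria, and for Bayes-Nash equilibria with independent types, under any tie-breaking rule, as long as bids are restricted only by the budgets. Both bounds hold for hard budgets as well as for budgets that bind in expectation.
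\end{abstract}

\section{Introduction}\label{sec:intro}
In the {\em simultaneous first price auction} (SFPA), each agent places one bid on each item, and each item is sold to its highest bidder at the price she offered. Without budgets, the efficiency of this auction for subadditive agents is well understood. The price of anarchy is at most $2$ even for Bayes-Nash equilibria \citep{FFGL13}, and mixed equilibria already match this bound \citep{CKST16}. With budgets, the standard benchmark is the {\em liquid welfare} \citep{DP14,ST13}, which counts the value of an agent only up to her budget.

\citet{V20} proved that the liquid price of anarchy of {\em pure} equilibria with subadditive agents is exactly $2$, for SFPA and for all other auctions that charge a convex combination of the bids. He concluded by asking what happens for more general equilibria, and for Bayes-Nash equilibria in particular. The question matters because pure equilibria need not exist. For SFPA, \citet[Theorem~5.2]{KST26} recently gave an upper bound of $3$ for coarse correlated equilibria.

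We show that the answer for SFPA is neither $2$ nor $3$. Let
\begin{equation}\label{eq:rho}
R(a)=1-a+a\ln a
\qquad\text{and}\qquad
\rho=\sup_{0<a<1}\ \frac{R(a)+(1+2a)(1-a)^2}{R(a)+a(1-a)^2}\approx 2.3511,
\end{equation}
with the convention $R(0)=1$. The next example indicates where this expression comes from.

\begin{example}\label{ex:copies}
An agent with a subadditive valuation $v$ and a large budget bids for $m$ items and wins all ties. The highest competing bid for each item has distribution function $a/(1-z)$ on $[0,1-a]$. It is thus zero with probability $a$, and has mean $R(a)$. Let $u$ be the best expected utility the agent can obtain.

Imagine that she takes part in $k$ independent copies of the auction. She bids zero in the first $k-1$ copies, and in the last one she bids $1-a$ for each item that she has not yet won. She collects all items and pays $m(1-a)^k$ in expectation. No copy gives her expected utility above $u$, so subadditivity yields $v([m])\le ku+m(1-a)^k$. The bounds for $k=2$ and $k=3$ meet when $u=ma(1-a)^2$, where they equal $m(1+2a)(1-a)^2$.

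Suppose now that these bounds are attained, that the agent pays almost nothing at equilibrium, and that the competing bids come from an agent with budget $mR(a)$ whose value for any single item exceeds her budget. The loss in liquid welfare is then the fraction in \eqref{eq:rho}.\qed
\end{example}

\subsection{Our contribution}
We prove that the situation of Example~\ref{ex:copies} can arise at equilibrium, and that nothing worse can. Throughout, the contribution of an agent to the liquid welfare of an equilibrium is her expected value given her type, capped by her budget.

In Section~\ref{sec:upper} we show an upper bound of $\rho$ for mixed, coarse correlated, and Bayes-Nash equilibria with independent types, when bids are restricted only by the budgets. To find a good deviation, we draw two or three independent samples of the competing bids, treat the samples as sellers, and buy every item from them through an optimal procurement auction. The resulting bids may exceed a hard budget, and part of the proof is to show that this does not affect the constant.

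In Section~\ref{sec:lower} we construct complete information games with two agents, with ties broken in favor of the first one, that have mixed Nash equilibria whose ratio tends to $\rho$. Hence, the guarantee of $2$ for pure equilibria does not extend to mixed ones, and $\rho$ is the exact liquid price of anarchy for each of the three equilibrium concepts. This answers the question of \citet{V20} for SFPA with subadditive agents. We do not settle it for other payment rules.

\subsection{Other related work}
Capping the expected value by the budget follows \citet{CV16}. \citet{AFGR17} instead take the expectation of the capped value. For that benchmark they obtain constant bounds for additive agents when the items consist of many shares, and show that the ratio is super-constant otherwise. In the autobidding literature, \citet{DMMZZ24} found a tight bound of about $2.188$ for first price auctions with additive value and utility maximizers, and \citet{CKKLST26} extended it to fractionally-subadditive agents with budgets. Our lower bound shows that this constant does not carry over to subadditive agents either.

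We build on several known ideas. Bidding a sample of the competing bids is due to \citet{FFGL13}; in our terms, it is a second price procurement auction with two sellers. The convex envelopes of Section~\ref{sec:upper} are the ironing procedure of \citet{M81}. Treating separately the agents whose value exceeds their budget, and exhausting the contribution of such an agent with a single item, both appear in \citep{V20}. The distribution $a/(1-z)$, and equilibria in which an agent bids on a random slice of the items, were used by \citet{CKST16}. Valuations defined by set cover are a standard source of subadditive examples; see, e.g., \citet{BR11}.

\section{Preliminaries}\label{sec:prelim}
There are $n$ players and $m$ items. The {\em type} $\theta_i=(v_i,c_i)$ of player $i$ consists of a budget $c_i\ge0$ and a valuation function $v_i:2^{[m]}\to\mathbb{R}_{\ge0}$. Valuation functions are monotone, satisfy $v_i(\varnothing)=0$, and are {\em subadditive}: $v_i(S\cup T)\le v_i(S)+v_i(T)$. Types are drawn independently from known distributions. Complete information is the case of deterministic types.

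Player $i$ submits a bid $b_{ij}\ge0$ for each item $j$. Each item goes to a highest bidder, who pays her bid. The utility of a player is her value for the items she wins minus her payment. If budgets are {\em hard}, as in \citep{V20}, her utility is $-\infty$ whenever she pays more than $c_i$. If budgets bind {\em in expectation}, she may use any strategy whose expected payment, given her type, is at most $c_i$. Bids are not restricted otherwise. In particular, a deviation need not be {\em conservative}, where a bid vector is called conservative if its sum over each bundle $S$ is at most $\min\{v_i(S),c_i\}$.

In a {\em Bayes-Nash equilibrium}, each player draws her bids independently from a distribution that depends on her own type, and no type can increase her expected utility by deviating. Under complete information this is a {\em mixed Nash equilibrium}. A {\em coarse correlated equilibrium} of a complete information game is a joint distribution of bids such that no player gains by switching to an independent strategy.

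Given an equilibrium, let $V_i(\theta_i)$ and $P_i(\theta_i)$ be the expected value and the expected payment of player $i$ conditioned on her type. The liquid welfare of the equilibrium and the optimal liquid welfare are
\[
\LW=\sum_i\E\big[\min\{V_i(\theta_i),c_i\}\big]
\qquad\text{and}\qquad
\OPT=\E\Big[\max_{(O_1,\dots,O_n)}\sum_i\min\{v_i(O_i),c_i\}\Big],
\]
where the maximum is over all partitions of the items. The {\em liquid price of anarchy} of an equilibrium concept is the supremum of $\OPT/\LW$ over all games, tie-breaking rules and equilibria. We write $x^+=\max\{x,0\}$, and $|\yy|=\sum_j y_j$ for a non-negative vector $\yy$.

\section{Upper bound}\label{sec:upper}
The main step is to show that the value of a player for any bundle, capped by her budget, is at most $\rho$ times her utility plus $\rho-1$ times the expected price of the bundle (Lemma~\ref{lem:deviation}). We begin with some properties of $R$. Let $w(a)=(1-a)^2/R(a)$.

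\begin{lemma}\label{lem:R}
We have $2.35\le\rho\le3$. Moreover, for every $a\in[0,1)$ and $d>0$,
\[
\text{\rm(a) } 0<w(a)\le1+a^{2/3},\qquad
\text{\rm(b) } \frac{d}{a+d}\le R(a)+a^{2/5}d,\qquad
\text{\rm(c) } \big(1-(\rho-2)a\big)w(a)\le\rho-1.
\]
\end{lemma}

\begin{proof}
At $a=2/3$ the fraction in \eqref{eq:rho} equals $2.3507\ldots$, so $\rho\ge2.35$. The three inequalities are now immediate for $a=0$, so let $a>0$.

Part (a) is Karamata's inequality for the logarithm, which we verify for completeness. The function $H(x)=\frac{(1-x^3)(1+x)}{x(1+x^2)}+3\ln x$ satisfies $H(1)=0$ and
\[
H'(x)=-\frac{(1-x)^4(1+x+x^2)}{x^2(1+x^2)^2}\le0.
\]
Hence $R(x^3)-\frac{(1-x^3)^2}{1+x^2}=x^3H(x)\ge0$ on $(0,1]$, which is (a). In particular $(1-a)^2\le2R(a)$, and so $\rho\le3$.

For (b), write $a=e^{-x}$ with $x>0$. Second-order Taylor bounds give
\[
\frac{R(a)-(1-a^{0.7})^2}{a}=-1-x+2e^{0.3x}-e^{-0.4x}\ge0.09x^2-0.08x^2\ge0.
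\]
Thus $\sqrt{R(a)}+a^{0.7}\ge1$, and the Cauchy--Schwarz inequality yields
\[
\big(R(a)+a^{2/5}d\big)(d+a)\ge d\big(\sqrt{R(a)}+a^{0.7}\big)^2\ge d.
\]
Part (c) is a rearrangement of the fact that the fraction in \eqref{eq:rho} is at most $\rho$.
\end{proof}

The next four lemmas concern a single player. Let $f$ be a monotone subadditive function on a set $S$ of items, with $f(\varnothing)=0$ and $f(S)=1$. Let $\pp=(p_j)_{j\in S}$ be a random vector of strictly positive prices with finite support; its entries may be arbitrarily correlated. For a fixed bid vector $\yy$, define
\[
W(\yy,\pp)=\{j\in S:y_j\ge p_j\},\qquad V(\yy)=\E[f(W(\yy,\pp))],\qquad P(\yy)=\sum_{j\in S}y_jF_j(y_j),
\]
where $F_j$ is the distribution function of $p_j$.

For each item $j$, let $K_j:[0,1]\to\mathbb{R}_{\ge0}$ be the lower convex envelope of the point $(0,0)$ and the points $(F_j(z),zF_j(z))$, for $z$ in the support of $p_j$. Its vertices correspond to bids $0=z_{j0}<z_{j1}<\dots<z_{jn_j}$, the last of which is the largest value of $p_j$. Let $a_{jh}=F_j(z_{jh})$. Since $K_j$ is convex, non-negative and vanishes at $0$, there are weights $\nu_{jh}\ge0$ such that
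\[
K_j(x)=\sum_{h=0}^{n_j-1}\nu_{jh}\,(x-a_{jh})^+.
\]
We use $e$ to index the pairs $(j,h)$ with $h<n_j$, so that $a_e\in[0,1)$. We call $\yy$ a {\em vertex bid} if $y_j\in\{z_{j0},\dots,z_{jn_j}\}$ for every $j$. For a vertex bid $\yy$ and $e=(j,h)$, let
\[
d_e(\yy)=(F_j(y_j)-a_e)^+=\Pr[z_{jh}<p_j\le y_j].
\]
Finally, let $r=\sum_e\nu_eR(a_e)$.

\begin{lemma}\label{lem:ironing}
We have $r\le\E|\pp|$. Every vertex bid $\yy$ satisfies
\[
P(\yy)=\sum_e\nu_ed_e(\yy)\qquad\text{and}\qquad|\yy|\le r+\sum_e\nu_ea_e^{2/5}d_e(\yy).
\]
\end{lemma}

\begin{proof}
For $x\in(0,1]$, let $Q_j(x)$ be the least $z$ with $F_j(z)\ge x$. The ratio $K_j(x)/x$ is non-decreasing, and at the point $F_j(Q_j(x))\ge x$ it is at most $Q_j(x)$. Therefore
\[
\E[p_j]=\int_0^1Q_j(x)\,dx\ge\int_0^1\frac{K_j(x)}{x}\,dx=\sum_h\nu_{jh}R(a_{jh}),
\]
which gives the first claim. For a vertex bid we have $y_jF_j(y_j)=K_j(F_j(y_j))=\sum_h\nu_{jh}d_{jh}(\yy)$, which gives the second. Dividing by $F_j(y_j)$ when $y_j>0$, we see that $y_j$ is the sum of $\nu_{jh}d_{jh}(\yy)/(a_{jh}+d_{jh}(\yy))$ over all $h$ with $d_{jh}(\yy)>0$. The third claim follows from Lemma~\ref{lem:R}(b).
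\end{proof}

The next lemma extends the argument of Example~\ref{ex:copies} to arbitrary price distributions.

\begin{lemma}\label{lem:cover}
Let $u\ge0$ and $\varphi:[0,1)\to\mathbb{R}_{\ge0}$ be such that every vertex bid $\yy$ satisfies
\begin{equation}\label{eq:phi}
V(\yy)\le u+\sum_e\nu_e\varphi(a_e)d_e(\yy).
\end{equation}
Then, for every $t\in[0,1]$,
\[
1\le(2+t)u+r\cdot\sup_{a\in[0,1)}\varphi(a)(1-ta)w(a).
\]
\end{lemma}

\begin{proof}
Draw independent copies $\pp^1,\dots,\pp^k$ of $\pp$. The {\em class} of copy $\ell$ for item $j$ is the least $h$ such that $p_j^\ell\le z_{jh}$; it lies in $\{1,\dots,n_j\}$. Assign item $j$ to the copy with the smallest class, breaking ties in favor of the smallest index.

Keeping the other copies fixed, let $\tau$ be the largest class with which copy $\ell$ would be assigned item $j$, or $\tau=0$ if there is no such class. Set $y_j^\ell=z_{j\tau}$. Then $\yy^\ell$ is a vertex bid that is independent of $\pp^\ell$, and $W(\yy^\ell,\pp^\ell)$ is exactly the set of items assigned to copy $\ell$. These sets partition $S$, so by subadditivity
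\[
\sum_\ell\E[V(\yy^\ell)]=\E\Big[\sum_\ell f(W(\yy^\ell,\pp^\ell))\Big]\ge1.
\]
For $e=(j,h)$, independence also shows that $\E[d_e(\yy^\ell)]$ is the probability that item $j$ is assigned to copy $\ell$ and this copy has class above $h$. The sum of these probabilities over $\ell$ is the probability that all $k$ classes are above $h$, which is $(1-a_e)^k$. By \eqref{eq:phi},
\[
1\le ku+\sum_e\nu_e\varphi(a_e)(1-a_e)^k.
\]
Combine the cases $k=2$ and $k=3$ with weights $1-t$ and $t$. The lemma follows since $(1-t)(1-a)^2+t(1-a)^3=(1-ta)w(a)R(a)$.
\end{proof}

If the player could afford every vertex bid, then \eqref{eq:phi} would hold with $\varphi=1$ and $u$ equal to her equilibrium utility. Taking $t=\rho-2$ and using Lemma~\ref{lem:R}(c), we would obtain $1\le\rho u+(\rho-1)r$, as desired. However, her budget may be as small as $f(S)=1$, and then we only know that
\begin{equation}\label{eq:eq}
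V(\yy)-P(\yy)\le u\qquad\text{for every vertex bid $\yy$ with $|\yy|\le1$.}
\end{equation}
We now bound the value of the remaining bids.

\begin{lemma}\label{lem:budget}
Suppose that \eqref{eq:eq} holds, $0\le u\le1$ and $r<1$. Then \eqref{eq:phi} holds for
\[
\varphi(a)=\max\{1,\,ga^{2/5}\},\qquad\text{where } g=\frac{1-u}{1-r}.
\]
If $r\ge1/2$, then it also holds for
\[
\varphi(a)=\max\big\{1,\,\tfrac45+\gamma a^{2/5}\big\},\qquad\text{where }\gamma=\frac{1+3u}{5(1-r)}.
\]
\end{lemma}

\begin{proof}
If $|\yy|\le1$, both claims follow from \eqref{eq:eq} and Lemma~\ref{lem:ironing}, since $\varphi\ge1$. So let $|\yy|>1$, and let $Z=\sum_e\nu_ea_e^{2/5}d_e(\yy)$. By Lemma~\ref{lem:ironing} we have $Z\ge|\yy|-r>1-r$, and hence
\begin{equation}\label{eq:first}
V(\yy)\le1\le u+\frac{1-u}{1-r}\,Z.
\end{equation}
This proves the first claim.

For the second, partition the items with $y_j\le1$ into as few groups as possible, each with total bid at most $1$. Any two groups have total bid above $1$, so there are at most $2|\yy|$ groups. The restriction of $\yy$ to a group is a vertex bid to which \eqref{eq:eq} applies. An item with $y_j>1$ costs more than it is worth whenever it is won. By subadditivity, $V(\yy)-P(\yy)\le2|\yy|u$. For $r\ge1/2$ we have $2|\yy|-1\le1+\frac{|\yy|-1}{1-r}\le\frac{Z}{1-r}$, and therefore
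\begin{equation}\label{eq:second}
V(\yy)\le u+P(\yy)+\frac{u}{1-r}\,Z.
\end{equation}
Combining \eqref{eq:first} and \eqref{eq:second} with weights $1/5$ and $4/5$ gives $V(\yy)\le u+\frac45P(\yy)+\gamma Z$.
\end{proof}

When $r$ is small, which includes the tight case, the larger $\varphi$ of Lemma~\ref{lem:budget} does not change the supremum in Lemma~\ref{lem:cover}. When $r$ is large, we compensate by using three samples more often.

\begin{lemma}\label{lem:deviation}
If \eqref{eq:eq} holds for some $u\ge0$, then $1\le\rho u+(\rho-1)\E|\pp|$.
\end{lemma}

\begin{proof}
Assume otherwise. By Lemma~\ref{lem:ironing}, $\rho u+(\rho-1)r<1$. Since $\rho\ge2.35$, this implies
\[
r<\frac{20}{27}\qquad\text{and}\qquad u<\bar u(r):=\frac{20-27r}{47}.
\]
Note that \eqref{eq:eq} remains true if we increase $u$. With all maxima taken over $a\in[0,1]$, define
\begin{gather*}
\Phi(t)=\max_a\,(1-ta)(1+a^{2/3}),\qquad
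\Psi(t)=\max_a\,(1-ta)(1+a^{2/3})a^{2/5},\\
\Gamma(\gamma)=\max_a\,(1-a)(1+a^{2/3})\big(\tfrac45+\gamma a^{2/5}\big).
\end{gather*}
Both $1+a^{2/3}$ and $a^{2/5}+a^{16/15}$ are increasing and concave on $[0,1]$. Multiplying such a function by $1-ta$ preserves concavity, so all three maximized functions are concave. For $t\le0.4$, the function defining $\Psi(t)$ has positive derivative at $a=1$, and hence $\Psi(t)=2(1-t)$.

The other values we need are those in Table~\ref{tab:cases}, together with $\Gamma(0.58)\le1.189$, whose maximizer is near $0.228$. Each can be checked at the stated point. The derivative changes sign within $10^{-3}$ of this point and has absolute value below $10^{-2}$ at it, so by concavity the maximum exceeds the value there by less than $10^{-5}$.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|ll|cc}
range of $r$ & $t$ & $\Phi(t)\le$ & $\Psi(t)\le$ & $B_t(\text{left end})\le$ & $B_t(\text{right end})\le$\\\hline
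$[0.287,0.310]$ & $0.40$ & $1.3042$ $(0.518)$ & $1.200$ $(1)$     & $0.9999$ & $0.9996$\\
$[0.310,0.335]$ & $0.45$ & $1.2661$ $(0.434)$ & $1.104$ $(0.935)$ & $0.9988$ & $0.9976$\\
$[0.335,0.380]$ & $0.55$ & $1.2096$ $(0.318)$ & $0.957$ $(0.750)$ & $0.9996$ & $0.9935$\\
$[0.380,0.445]$ & $0.70$ & $1.1545$ $(0.213)$ & $0.811$ $(0.574)$ & $0.9983$ & $0.9985$\\
$[0.445,0.520]$ & $1$    & $1.0944$ $(0.111)$ & $0.643$ $(0.387)$ & $0.9967$ & $0.9887$
\end{tabular}
\caption{The bounds used in Lemma~\ref{lem:deviation}, with approximate maximizers in parentheses.}
\label{tab:cases}
\end{table}

\smallskip\noindent{\em Case 1: $r\le0.287$.}
Let $t=\rho-2\in[0.35,1]$, so that $\Psi(t)\le\Psi(0.35)=1.3$. Let $u_0=(1-(\rho-1)r)/\rho$, which is larger than $u$. We have
\[
1.3\cdot\frac{1-u_0}{1-r}=(\rho-1)\,\frac{1.3(1+r)}{\rho(1-r)}\le(\rho-1)\,\frac{1.3\cdot1.287}{2.35\cdot0.713}<\rho-1.
\]
We can therefore increase $u$ to a value below $u_0$ for which $g\Psi(t)\le\rho-1$. Apply Lemma~\ref{lem:cover} with the first function of Lemma~\ref{lem:budget}. By parts (a) and (c) of Lemma~\ref{lem:R},
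\[
1\le\rho u+r\max\{\rho-1,\,g\Psi(t)\}=\rho u+(\rho-1)r<1,
\]
a contradiction.

\smallskip\noindent{\em Case 2: $0.287\le r\le0.52$.}
Increase $u$ to $\bar u(r)$, so that $g=\frac{27(1+r)}{47(1-r)}$. With the same choice of $\varphi$, Lemma~\ref{lem:cover} and Lemma~\ref{lem:R}(a) show that, for every $t\in[0,1]$,
\[
1\le B_t(r):=(2+t)\bar u(r)+\max\Big\{r\,\Phi(t),\ \frac{27r(1+r)}{47(1-r)}\,\Psi(t)\Big\}.
\]
The function $B_t$ is convex in $r$. In each row of Table~\ref{tab:cases}, it is below $1$ at both ends of the range, and thus on the whole range. This is again a contradiction.

\smallskip\noindent{\em Case 3: $0.52\le r<20/27$.}
Increase $u$ to $\bar u(r)$, so that $\gamma=\gamma(r)=\frac{81}{235}+\frac{26}{235(1-r)}$. Using $t=1$ and the second function of Lemma~\ref{lem:budget}, we obtain
\[
1\le3\bar u(r)+r\max\{\Phi(1),\Gamma(\gamma(r))\}.
\]
Since $r\gamma(r)$ is convex, the right-hand side is a maximum of convex functions of $r$, and it suffices to evaluate it at the two ends. At $r=0.52$ we have $\gamma\le0.58$, and it is at most $0.3805+0.52\cdot1.189<1$. At $r=20/27$ we have $\bar u=0$ and $\gamma\le0.78$. Since $\Gamma(0.78)\le\Gamma(0.58)+0.2\,\Psi(1)<1.32$, it is at most $\frac{20}{27}\cdot1.32<1$. This last contradiction completes the proof.
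\end{proof}

We are now ready to return to the game.

\begin{theorem}\label{thm:upper}
Consider SFPA with subadditive valuation functions, any tie-breaking rule, and bids that are restricted only by budgets, which are hard or bind in expectation. Every mixed Nash equilibrium, every coarse correlated equilibrium, and every Bayes-Nash equilibrium with independent types satisfies $\OPT\le\rho\cdot\LW$.
\end{theorem}

\begin{proof}
We use three properties that all these equilibria share. First, $P_i(\theta_i)\le c_i$. Second, the bids of the other players are independent of $\theta_i$. Third, no fixed bid vector $\yy$ with $|\yy|\le c_i$ gives type $\theta_i$ expected utility above $V_i(\theta_i)-P_i(\theta_i)$.

Let $\lambda_i(\theta_i)=\min\{V_i(\theta_i),c_i\}$ and $\beta_j=\E[\max_\ell b_{\ell j}]$. The deviation to zero shows that $P_i\le\lambda_i$. We may assume that $\LW$ is finite, and then so is the expected revenue $\sum_j\beta_j=\sum_i\E[P_i(\theta_i)]$. We claim that, for every type $\theta_i$ and bundle $S$,
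\begin{equation}\label{eq:player}
\min\{v_i(S),c_i\}\le\rho\lambda_i(\theta_i)-(\rho-1)P_i(\theta_i)+(\rho-1)\sum_{j\in S}\beta_j.
\end{equation}
If $\lambda_i(\theta_i)=c_i$, or if the left-hand side is zero, this follows from $P_i\le\lambda_i$. Otherwise, rescale money so that $\min\{v_i(S),c_i\}=1$. Let $f=\min\{v_i,1\}$ on the subsets of $S$, which is monotone and subadditive, and let $u=V_i(\theta_i)-P_i(\theta_i)=\lambda_i(\theta_i)-P_i(\theta_i)$.

Let $q_j=\max_{\ell\ne i}b_{\ell j}$. Choose $\varepsilon>0$ such that no positive multiple of $\varepsilon$ is an atom of any $q_j$; this excludes only countably many values. Fix a multiple $\Lambda>1$ of $\varepsilon$. Let $p_j$ be the least multiple of $\varepsilon$ that is strictly larger than $q_j$, or $\Lambda$ if this is smaller. Then $\pp$ is positive and has finite support, and $\E[p_j]\le\beta_j+\varepsilon$.

Suppose that player $i$ deviates to a vertex bid $\yy$ with $|\yy|\le1\le c_i$, and bids zero outside $S$. Almost surely, the items she wins with a positive bid are exactly those of $W(\yy,\pp)$, and any other item she wins is free. Her expected utility is thus at least $V(\yy)-P(\yy)$, and \eqref{eq:eq} holds. Applying Lemma~\ref{lem:deviation} and letting $\varepsilon\to0$, we get $1\le\rho u+(\rho-1)\sum_{j\in S}\beta_j$, which implies \eqref{eq:player}.

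For each type profile, apply \eqref{eq:player} to the bundles of an optimal allocation. Summing over the players and taking expectations gives
\[
\OPT\le\rho\cdot\LW-(\rho-1)\sum_i\E[P_i(\theta_i)]+(\rho-1)\sum_j\beta_j=\rho\cdot\LW.\qedhere
\]
\end{proof}

\section{Lower bound}\label{sec:lower}
We now turn Example~\ref{ex:copies} into an equilibrium. Player $2$ leaves a random set of items free, and player $1$ collects them. The value of player $1$ for a bundle is the cost of covering it by such free sets and by single items, which makes the argument of Lemma~\ref{lem:cover} tight. To keep player $2$ from taking the free items or lowering her bids, we arrange the items in blocks. She needs only part of each block, and player $1$ occasionally competes for a whole block.

\begin{theorem}\label{thm:lower}
For every $\varepsilon>0$, there is a complete information SFPA game with two subadditive players, and ties broken in favor of player $1$, that has a mixed Nash equilibrium with $\OPT\ge(\rho-\varepsilon)\LW$. The same strategies form an equilibrium for hard budgets and for budgets that bind in expectation, and use only conservative bids.
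\end{theorem}

\begin{proof}
Fix a rational $a\in(0,1)$ and let $s=1-a$. Let $L$ be an integer such that $aL$ is an integer, and set $m=L!$ and $\kappa=as^2m$. We take $L$ large enough that $\kappa\ge L$.

\smallskip\noindent{\em The instance.}
The set $M$ of items consists of the $m$ permutations of $[L]$. Two permutations belong to the same {\em block} if one is obtained from the other by adding a constant, modulo $L$, to all its values. There are $m/L$ blocks of size $L$. For each $\omega\in[L]$, the number $\sigma(\omega)$ takes every value in $[L]$ once as $\sigma$ ranges over a block. Hence the set
\[
Z_\omega=\{\sigma\in M:\sigma(\omega)\le aL\}
\]
contains exactly $aL$ items of each block. The valuation functions are
\[
v_1(S)=\min_{I\subseteq[L]}\Big\{\kappa|I|+\Big|S\setminus\bigcup_{\omega\in I}Z_\omega\Big|\Big\}
\qquad\text{and}\qquad
v_2(S)=m\sum_{\text{blocks }T}\min\{|S\cap T|,\,sL\}.
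\]
Both are monotone and vanish on the empty set. The function $v_2$ is submodular. The function $v_1$ is subadditive, since the union of the optimal index sets of two bundles can be used for the union of the bundles. With $\pi(x)=(1-a/x)^+$, the budgets are
\[
c_1=m\qquad\text{and}\qquad c_2=\frac mL\sum_{\ell=1}^L\pi(\ell/L)\le m.
\]

\smallskip\noindent{\em The strategies.}
Player $2$ draws $\omega\in[L]$ and $\xi\in[0,1)$ uniformly and independently, and bids
\[
b_{2\sigma}=\pi\Big(\frac{\sigma(\omega)-\xi}{L}\Big)
\]
for item $\sigma$. This bid is zero on $Z_\omega$ and lies in $(0,s]$ elsewhere. For each fixed $\sigma$, the argument of $\pi$ is uniform on $(0,1]$, so $b_{2\sigma}$ has distribution function $F(z)=a/(1-z)$ on $[0,s]$.

Let $G(z)=(m-s)/(m-z)$ for $z\in[0,s]$. With probability $1-s/L$, player $1$ bids zero everywhere. Otherwise, she picks a block uniformly at random, draws $z\in(0,s]$ with distribution function $(G(z)-G(0))/(1-G(0))$, and bids $z$ for all items of this block and zero elsewhere. Each block is picked with probability $s/m=1-G(0)$. So, on any fixed block, she submits a common bid with distribution function $G$.

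These bids are conservative. The bids of player $2$ sum to at most $c_2$, while $v_2(S)\ge m\ge c_2$ for every non-empty $S$. The bids of player $1$ over a bundle $S$ sum to at most $\min\{|S|,L\}\le\min\{|S|,\kappa\}\le v_1(S)\le c_1$. We will show that each strategy is a best response even if budgets are ignored, which gives an equilibrium under both kinds of budgets.

\smallskip\noindent{\em Player $2$ plays a best response.}
Her utility is additive across blocks. Let $y_1\ge\dots\ge y_L$ be any bids for the items of a block, and let $z$ be the common bid of player $1$ there. Player $2$ wins the items with $y_h>z$, and only the first $sL$ of them add value. Her expected utility from the block is therefore at most
\[
\sum_{h=1}^{sL}(m-y_h)\Pr[z<y_h],
\]
with equality if the remaining bids are zero. A term of this sum equals $m-s$ if $y_h\in(0,s]$, and is smaller otherwise. Every bid vector that she uses has $sL$ bids in $(0,s]$ and $aL$ zero bids in each block, and is thus optimal.

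\smallskip\noindent{\em Player $1$ plays a best response.}
Let $\yy$ be any bid vector and let $W$ be the random set it wins. Since she wins ties, $W\supseteq Z_\omega$. The choice $I=\{\omega\}$ gives
\begin{equation}\label{eq:v1}
v_1(W)\le\kappa+|W\setminus Z_\omega|.
\end{equation}
Item $\sigma$ lies in $W$ with probability $F(y_\sigma)$, and in $Z_\omega$ with probability $a$. Her expected utility is thus at most
\[
\kappa+\sum_{\sigma\in M}\big((1-y_\sigma)F(y_\sigma)-a\big).
\]
A term of this sum is zero if $y_\sigma\in[0,s]$, and negative otherwise. Hence no bid vector yields more than $\kappa$, and it remains to show that \eqref{eq:v1} is an equality for the bid vectors she uses.

For these, $D=W\setminus Z_\omega$ lies within one block, so $|D|\le L\le\kappa$. We check the other choices of $I$ in the definition of $v_1(W)$. The empty set costs $am+|D|\ge\kappa+|D|$. A set with at least two elements costs at least $2\kappa\ge\kappa+|D|$. A singleton $\{\omega'\}$ with $\omega'\ne\omega$ also costs at least $2\kappa$, because
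\[
|Z_\omega\setminus Z_{\omega'}|=m\cdot\frac{aL\cdot sL}{L(L-1)}\ge asm\ge\kappa.
\]
So \eqref{eq:v1} is an equality, and the strategies form a mixed Nash equilibrium.

\smallskip\noindent{\em The liquid welfare.}
At equilibrium the value of player $1$ never exceeds $\kappa+L$, so $\LW\le c_2+\kappa+L$. On the other hand, giving one item to player $2$ and all others to player $1$ shows that $\OPT\ge c_2+v_1(M)-1$.

Let $L\to\infty$ with $a$ fixed. Then $c_2/m\to\int_0^1\pi(x)\,dx=R(a)$. Since $v_1(M)\le m$, only index sets of size $k\le1/(as^2)$ matter for $v_1(M)$. Any $k$ of the sets $Z_\omega$ leave uncovered a fraction $\prod_{h=0}^{k-1}\frac{sL-h}{L-h}$ of the items, which tends to $s^k$. Therefore
\[
\frac{v_1(M)}{m}\to\min_{k\ge0}\{kas^2+s^k\}=(1+2a)s^2,
\]
where the minimum is attained at $k=2$ and $k=3$, because the increment from $k$ to $k+1$ is $a(s^2-s^k)$. We conclude that
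\[
\liminf_{L\to\infty}\frac{\OPT}{\LW}\ge\frac{R(a)+(1+2a)s^2}{R(a)+as^2}.
\]
By continuity, a rational $a$ brings this fraction arbitrarily close to $\rho$.
\end{proof}

A mixed Nash equilibrium is both a coarse correlated and a Bayes-Nash equilibrium. Together with Theorem~\ref{thm:upper}, this gives the following.

\begin{corollary}
With subadditive valuation functions, and budgets that are hard or bind in expectation, the liquid price of anarchy of SFPA is exactly $\rho$ for mixed Nash equilibria, for coarse correlated equilibria, and for Bayes-Nash equilibria with independent types. This is already the case with two players.
\end{corollary}

\section{Conclusions and possible extensions}\label{sec:open}
For SFPA with subadditive players, budgets alone cost a factor of $2$, and so does randomness alone. We showed that together they cost a factor of $\rho\approx2.3511$.

Several questions remain. Our lower bound needs a growing number of items and a fixed priority for ties, and it concerns the worst equilibrium. It would be interesting to know the right bound for few items, and whether the liquid price of stability of mixed equilibria also exceeds $2$. The deviations in our upper bound respect the budgets but need not be conservative. If players are forbidden to deviate to non-conservative bids, then Theorem~\ref{thm:lower} still applies, but the proof of Theorem~\ref{thm:upper} does not. Finally, what is the exact constant for the simultaneous second price auction, and for the other convex auctions of \citet{V20}?

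\end{document}
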